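# THE RANK OF A COMPRESSED TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for large tensors decompose a small random compression in place of the data, and so depend on the rank surviving the compression. An $n\times n\times n$ tensor can have rank of order $n^2$, yet the known guarantee for an arbitrary tensor covers only ranks up to $n$. We prove that every sufficiently short decomposition of a random compression lifts to the original tensor, up to a correction of small slice rank. This characterizes the tensors that keep a constant fraction of their rank $R$ under compression to side $o(R)$. When one factor matrix has full column rank, we determine the compressed rank at every side up to an absolute constant. When Kruskal's condition holds with proportional slack, the exact rank and the unique decomposition survive at the optimal side $O(\sqrt R)$.

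**Index Terms:** Tensor rank, PARAFAC, compression, slice rank, identifiability

## 1. Introduction

A PARAFAC decomposition summarizes a three-way array by a few rank-one terms. For large arrays, a common strategy is to multiply each mode by a random matrix and decompose the resulting $n\times n\times n$ tensor [2, 3]. This presumes that the small tensor still has the rank $R$ of the large one.

Tsitsikas and Papalexakis [1] pointed out that this presumption lacked an analysis. They studied a proxy for the rank, the core consistency, and showed that it is preserved when the row spaces of the compression matrices contain the fibers of the tensor. Here we study the rank itself, including when the compression destroys most of the fiber space.

For $n\ge R$ the rank is preserved for elementary reasons. Kruskal's theorem [4], applied to the compression as in [2], needs $n>2R/3$. Sides of order $\sqrt R$ are known to suffice when the compressed factors are generic, for example when all three factor matrices have full column rank [3, 5]. For arbitrary tensors, Karam [6] shows that rank at least $r$ is witnessed by a subtensor of side $r$. Restriction theorems are also known for the slice rank and related notions [7, 8], but Briët and Castro-Silva [7] note that one dominant slice makes theirs fail for tensor rank.

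We show that concentration of the rank on a few slices is the only obstruction to sublinear compression. Let $\operatorname{rank}_s\mathcal X$ be the least rank left after subtracting $s$ slices, in any bases. The contributions are:

- **Arbitrary tensors.** If $\operatorname{rank}_s\mathcal X>16r$, then a compression of side $O(r^{3/4}+r/\sqrt s)$ has rank greater than $r$. At side $O(\sqrt r+r^{3/2}/s)$, the factor 16 can be dropped (Claim 3).
- **One full-rank factor.** The compressed rank is within a factor 27 of $\min\{n^2,\min_s(\operatorname{rank}_s\mathcal X+ns)\}$ (Claim 4).
- **Exact preservation.** If the Kruskal ranks sum to at least $(2+\delta)R$, then rank and uniqueness survive at side $O(\delta^{-3}\sqrt R)$ (Claim 6). For any tensor, a Jacobian test on a single compression is sufficient to certify that a decomposition lifts exactly (Claim 1).

## 2. Problem Formulation

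### 2.1. Notation & Definitions

We identify $\mathcal X\in\mathbb R^{I\times J\times K}$ with a trilinear form $\mathcal X(u,v,w)$ on row vectors. The *total codimension* of three subspaces, one in each mode, is the sum of their codimensions.

**Slice Rank:** A *slice* is the outer product of a vector in one mode with a matrix in the other two. The slice rank $\operatorname{srank}\mathcal X$ is the least number of slices that sum to $\mathcal X$. Equivalently, it is the least total codimension of three subspaces on whose product $\mathcal X$ vanishes [9].

**Semialgebraic Sets:** All events below are semialgebraic, and we use three standard facts [10].

1. Such an event has positive Gaussian probability exactly when it has an interior point.
2. If a semialgebraic condition has a solution at each point of a semialgebraic set, then a solution can be chosen smoothly on a submanifold of that set of the same dimension.
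3. The union of a $d$-parameter semialgebraic family of sets of codimension greater than $d$ has measure zero.

### 2.2. Tensor Decompositions

We write $[\![A,B,C]\!]=\sum_i a_i\circ b_i\circ c_i$, allowing zero terms. The rank is the least number of terms in such a decomposition, and
$$\operatorname{rank}_s\mathcal X=\min\{\operatorname{rank}(\mathcal X-\mathcal Z):\operatorname{srank}\mathcal Z\le s\}.$$
Modewise linear maps increase neither rank nor slice rank.

The Kruskal rank $k_A$ is the largest $k$ such that every $k$ columns of $A$ are independent. We use two published theorems.

**Kruskal's Theorem [4]:** A decomposition with $R\ge2$ terms and $k_A+k_B+k_C\ge2R+2$ is, up to order, the only one with at most $R$ terms.

**Splitting Theorem [11, Cor. 10]:** Call a list of nonzero tensors *connected* if it has no partition into two nonempty lists whose spans meet only in zero. For a connected list of $m\ge2$ rank-one tensors, the dimensions spanned by the factors in the three modes sum to at most $m+1$.

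### 2.3. Random Compression

Let $U,V,W$ be independent standard Gaussian matrices with $n\ge2$ rows, and put
$$\mathcal X'=\mathcal X\times_1U\times_2V\times_3W.$$
Padding $\mathcal X$ with zeros, we assume $I,J,K\ge n$, and we consider only matrices of full row rank. Orthonormalizing their rows does not change the rank of $\mathcal X'$, so both random schemes of [1] are covered.

A compressed slice has rank at most $n$. With probability one,
$$\min\{n,\operatorname{rank}\mathcal X\}\le\operatorname{rank}\mathcal X'\le\rho_n(\mathcal X):=\min\Big\{n^2,\ \min_{s\ge0}(\operatorname{rank}_s\mathcal X+ns)\Big\}.\tag{1}$$
The lower bound follows as in [6, Prop. 3.4], by compressing one mode at a time. Each step either is injective on the fibers, and preserves the rank, or produces an unfolding of rank $n$.

**Lifting:** A decomposition $\mathcal X'=[\![A',B',C']\!]$ *lifts with loss $(c,s)$* if there are matrices $A,B,C$ and subspaces $\mathcal A,\mathcal B,\mathcal C$ such that:

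- $UA=A'$, $VB=B'$ and $WC=C'$;
- $\mathcal A,\mathcal B,\mathcal C$ contain the row spaces of $U,V,W$ and have total codimension at most $c$;
- the restriction of $\mathcal X-[\![A,B,C]\!]$ to $\mathcal A\times\mathcal B\times\mathcal C$ has slice rank at most $s$.

If an $r$-term decomposition lifts with loss $(c,s)$, then $\operatorname{rank}_{c+s}\mathcal X\le r$.

## 3. Proposed Analysis

The difficulty is that each row of $A'$ may depend on all of $U,V,W$. We begin with a case in which this dependence can be ruled out.

**Claim 1.** *The following holds with probability one. Let $\mathcal X'=[\![A',B',C']\!]$ have $r$ terms, and let $A_0,B_0,C_0$ be the first $n-1$ rows of its factors. Suppose that they have no zero column, and that the Jacobian of $[\![\cdot,\cdot,\cdot]\!]$ at $(A_0,B_0,C_0)$ has nullity $2r$. Then the decomposition lifts with loss $(0,0)$.*

*Proof.* Otherwise we can choose a counterexample smoothly on an open set of triples $(U,V,W)$. The kernel of the Jacobian consists of the $2r$ rescaling directions. Remove them by locally normalizing one nonzero entry in each column of $A_0$ and $B_0$.

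Now vary only the last rows $u,v,w$ of $U,V,W$, and call the remaining rows $U_0,V_0,W_0$. The tensor $[\![A_0,B_0,C_0]\!]$ is constant, so $A_0,B_0,C_0$ are locally constant. The matrices $b_ic_i^T$ formed from their columns are independent, since a dependence would give another kernel direction.

Hence, for each $u$, the equation
$$\mathcal X(u,V_0,W_0)=\sum_i\alpha_ib_ic_i^T$$
has at most one solution $\alpha$. It has a solution for an open set of $u$, so it has one for every $u$, of the form $\alpha=uA$. Uniqueness gives $UA=A'$. Define $B$ and $C$ in the same way. The last entry of $\mathcal X'$ now gives $\mathcal X(u,v,w)=[\![A,B,C]\!](u,v,w)$ on an open set. Thus $\mathcal X=[\![A,B,C]\!]$, a contradiction. ∎

A lower bound on the rank must also handle degenerate decompositions, which can move in large families. The next claim does so, and is the basis of the paper. The case $q=0$ is a probability-one statement; larger $q$ is needed only for Claim 6.

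**Claim 2.** *Let $\mathcal X$ be any tensor, and let $r\ge1$, $k$ and $q$ be integers with $6\sqrt r\le k\le n/4$ and $0\le q\le r$. Outside a set of triples $(U,V,W)$ of codimension greater than $3qn$, every $r$-term decomposition of $\mathcal X'$ lifts with loss*
$$\left(\frac{36kr}{n}+18q,\ \frac{108r}{k}\right).$$

*Proof.* **Step 1: a smooth family.** Suppose not. Then a decomposition that fails to lift can be chosen smoothly on a manifold $M_0$ of triples of codimension at most $3qn$. Invertible row operations, applied jointly to $(U,A')$, to $(V,B')$ or to $(W,C')$, preserve the failure to lift. So the family extends to $M=M_0\times GL_n^3$.

Let $x_i,y_i,z_i$ be the rows of $[U\ A']$, $[V\ B']$, $[W\ C']$, and let $u_i,v_i,w_i$ be the rows of $U,V,W$. These are smooth maps on $M$. Define the fixed trilinear form
$$\Phi\big((u,a),(v,b),(w,c)\big)=\mathcal X(u,v,w)-\sum_{t=1}^ra_tb_tc_t.$$
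Then
$$\Phi(x_i,y_j,z_l)=0\quad\text{on }M,\text{ for all }i,j,l.\tag{2}$$

Shrink $M$ to an open set on which every collection of these maps has a differential of constant rank. Write $h(S)$ for the rank of a collection $S$, and put
$$h(S\mid T)=h(S,T)-h(T)=\dim dS(\ker dT).$$
This is subadditive in $S$ and does not increase when $T$ grows. With $N=I+J+K$, we have $h(U,V,W)\ge nN-3qn$.

**Step 2: pinning some rows.** Order the rows of each mode independently and uniformly at random. Let $\Pi_j$ consist of the first $j$ maps in each of the three families $(x_i),(y_i),(z_i)$. Let $x,y,z$ be the next map in each family, with leading parts $u,v,w$. For $j\le2k$, put
$$\gamma_j=N-h(u\mid\Pi_j)-h(v\mid\Pi_j)-h(w\mid\Pi_j)\ge0,$$
$$e_j=\mathbb E\big[h(x\mid\Pi_j)+h(y\mid\Pi_j)+h(z\mid\Pi_j)\big].$$
Since $h(\Pi_j)\le j(N+3r)$, we have $h(U,V,W\mid\Pi_j)\ge(n-j)N-3jr-3qn$. Subadditivity over the unpinned rows gives
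$$\mathbb E\gamma_j\le\frac{3jr+3qn}{n-j}\le\frac{12kr}{n}+6q\le9r.\tag{3}$$
The sequence $e_j$ is nonincreasing, with $e_0\le N+3r$ and $e_{2k}\ge N-9r$. Fix $j$ with $k\le j<2k$ and $e_j-e_{j+1}\le12r/k$, and write $\Pi=\Pi_j$.

At each point of $M$, define
$$\begin{aligned}
P_1&=dx(\ker d\Pi),&H_1&=dx(\ker d(\Pi,y,z)),\\
P_2&=dy(\ker d\Pi),&H_2&=dy(\ker d(\Pi,x,z)),\\
P_3&=dz(\ker d\Pi),&H_3&=dz(\ker d(\Pi,x,y)).
\end{aligned}$$
Let $\mu_i=\dim P_i-\dim H_i$ and $\mu=\mu_1+\mu_2+\mu_3$. If $x^+$ is the row after $x$, then
$$\mathbb E\,h(x^+\mid\Pi,x,y,z)\le\mathbb E\,h(x^+\mid\Pi,y,z)=\mathbb E\dim H_1.$$
The same holds in the other modes, so
$$\mathbb E\mu\le e_j-e_{j+1}\le12r/k.\tag{4}$$

Next let $Q=dy(\ker d(\Pi,x))$, so that $H_2\subseteq Q\subseteq P_2$. For each of the $j+1$ first-mode rows $x_i$ in $(\Pi,x)$, consider the functional $\Phi(x_i,\cdot,z)$ on $Q$. Differentiating (2) shows that it vanishes on $H_2$. These functionals therefore span a space of dimension at most $\mu_2$. Shrink $M$ so that, for every ordering, every subfamily of them has constant rank.

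Permuting these $j+1$ rows does not change $Q$ or the family of functionals. In any family of vectors, the number of members outside the span of the others is at most the rank. So the functional belonging to $x$ lies outside the span of the others with probability at most
$$\frac{\mathbb E\mu_2}{j+1}<\frac{12r}{k^2}\le\frac13.$$
By Markov's inequality in (3) and (4), we can fix an ordering for which it lies in that span, and for which
$$\gamma_j\le36kr/n+18q,\qquad\mu\le36r/k.\tag{5}$$
Choose a basis among the other functionals. We obtain at most $\mu_2$ smooth functions $\lambda_i$, indexed by pinned rows, such that
$$p=x+\sum_i\lambda_ix_i\quad\text{satisfies}\quad\Phi(p,Q,z)=0\ \text{ on }M.\tag{6}$$

**Step 3: three derivatives.** Let $D_1,D_2,D_3$ be arbitrary local vector fields in $\ker d(\Pi,y,z)$, $\ker d(\Pi,x,z)$ and $\ker d(\Pi,x,y)$, respectively. Since ranks are constant, every vector in one of these kernels extends to such a field.

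For $x_i$ in $(\Pi,x)$, apply $D_2$ and then $D_3$ to $\Phi(x_i,y,z)=0$. This gives
$$\Phi(x_i,D_3D_2y,z)+\Phi(x_i,D_2y,D_3z)=0.$$
Because $D_3y=0$, we have $D_3D_2y=[D_3,D_2]y$. The bracket annihilates $\Pi$ and $x$, so this vector lies in $Q$. Taking the linear combination in (6), we get
$$\Phi(p,D_2y,D_3z)=0,\qquad\text{that is,}\qquad\Phi(p,H_2,H_3)=0\ \text{ on }M.\tag{7}$$
Apply $D_1$ to (7):
$$\Phi(D_1p,D_2y,D_3z)+\Phi(p,D_1D_2y,D_3z)+\Phi(p,D_2y,D_1D_3z)=0.\tag{8}$$
As before, $D_1D_2y=[D_1,D_2]y\in P_2$ and $D_1D_3z=[D_1,D_3]z\in P_3$.

Fix a point of $M$, and at that point define
$$\begin{aligned}
H_1^0&=dx(\ker d(\Pi,y,z,\lambda)),\\
H_2^0&=\{\eta\in H_2:\Phi(p,\eta,P_3)=0\},\\
H_3^0&=\{\zeta\in H_3:\Phi(p,P_2,\zeta)=0\}.
\end{aligned}$$
The first has codimension at most $\mu_2$ in $H_1$. By (7), the other two have codimensions at most $\mu_3$ and $\mu_2$ in $H_2$ and $H_3$.

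Choose the fields so that $D_1\lambda=0$, $D_2y\in H_2^0$ and $D_3z\in H_3^0$ at this point. There $D_1p=D_1x$, and the last two terms of (8) vanish. Hence $\Phi(H_1^0,H_2^0,H_3^0)=0$, and
$$\operatorname{srank}\big(\Phi|_{P_1\times P_2\times P_3}\big)\le\mu_1+3\mu_2+2\mu_3\le108r/k.\tag{9}$$

**Step 4: the lift.** Adding a small multiple of any row $x_i$ to $x$ is a motion within $M$ that fixes $\Pi$. So $P_1$ contains $x_1,\dots,x_n$. Let $\mathcal A$ be the projection of $P_1$ to $\mathbb R^I$. It has dimension $h(u\mid\Pi)$ and contains the rows of $U$.

These rows are independent, so the projection has a linear section $\mathcal A\to P_1$ that sends each $u_i$ to $x_i$. Write the section as $\xi\mapsto(\xi,\xi A)$. Then $UA=A'$. Define $\mathcal B,B$ and $\mathcal C,C$ in the same way.

The three subspaces have total codimension $\gamma_j$. On their product, $\mathcal X-[\![A,B,C]\!]$ is the pullback of $\Phi|_{P_1\times P_2\times P_3}$. By (5) and (9), the decomposition lifts with the stated loss, a contradiction. ∎

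Two choices of $k$ give the main result, which assumes nothing about the factors of $\mathcal X$.

**Claim 3.** *Let $\mathcal X$ be any tensor and let $r,s\ge1$ be integers. Then $\operatorname{rank}\mathcal X'>r$ with probability one under either of these conditions:*

*(a) $\operatorname{rank}_s\mathcal X>r$ and $n\ge28\sqrt r+270\,r^{3/2}/s$;*

*(b) $\operatorname{rank}_s\mathcal X>16r$ and $n\ge16\,r^{3/4}+213\,r/\sqrt s$.*

*Proof.* By (1), we may assume $r\ge n$. Suppose that $\operatorname{rank}\mathcal X'\le r$ with positive probability.

(a) Apply Claim 2 with $q=0$ and $k=\lceil6\sqrt r\rceil\le7\sqrt r$. The two losses sum to at most
$$252\,r^{3/2}/n+18\sqrt r\le270\,r^{3/2}/n\le s.$$
So $\operatorname{rank}_s\mathcal X\le r$, a contradiction.

(b) Take $q=0$ and $k=\lfloor n^2/(36r)\rfloor$. Since $n^2/(36r)\ge7$, we have
$$6\sqrt r\le n^2/(42r)\le k\le n/4.$$
Claim 2 gives a lift with loss $(n,\sigma)$, where $\sigma=4536\,r^2/n^2$. The remaining task is to recover the lost directions.

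Call a mode *large* if its dimension exceeds $n$. We show by induction on $\ell$ that a tensor with $\ell$ large modes, whose compression has rank at most $r$ with positive probability, is a sum of a tensor of rank at most $\alpha_\ell r$ and one of slice rank at most $\beta_\ell\sigma$. Here
$$\alpha_0=1,\quad\beta_0=0,\quad\alpha_\ell=1+\ell\alpha_{\ell-1},\quad\beta_\ell=1+\ell\beta_{\ell-1}.$$

For $\ell=0$, the compression is invertible. For $\ell\ge1$, take the subspaces $\mathcal A,\mathcal B,\mathcal C$ of a lift. In a mode that is not large, the subspace is the whole space, because it contains the rows of the compression matrix.

Suppose the first mode is large. There is an open set of matrices $\widetilde U$ for which $\mathcal X\times_1\widetilde U$ has a compression of rank at most $r$ with positive probability. This tensor has $\ell-1$ large modes. Since $\operatorname{codim}\mathcal A\le n$, we can choose $\widetilde U$ so that its row space contains a complement of $\mathcal A$. Let $\pi_1$ be the projection onto $\mathcal A$ along this complement. Define $\pi_2,\pi_3$ likewise, using the identity in any mode that is not large. Then
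$$\begin{aligned}
\mathcal X(u,v,w)={}&\mathcal X(\pi_1u,\pi_2v,\pi_3w)+\mathcal X(u-\pi_1u,v,w)\\
&+\mathcal X(\pi_1u,v-\pi_2v,w)+\mathcal X(\pi_1u,\pi_2v,w-\pi_3w).
\end{aligned}$$
The first summand is a tensor of rank at most $r$ plus one of slice rank at most $\sigma$. At most $\ell$ of the others are nonzero, and each is a modewise image of a tensor covered by the induction hypothesis. This completes the induction.

Finally, $\alpha_3=16$, $\beta_3=10$ and $10\sigma\le s$. So $\operatorname{rank}_s\mathcal X\le16r$, a contradiction. ∎

Under the common assumption of one full-rank factor, the upper bound in (1) has the correct order for every $n$. The other two factors may be arbitrary.

**Claim 4.** *If $\mathcal X=[\![A,B,C]\!]$ and $A$ has full column rank, then with probability one*
$$\rho_n(\mathcal X)/27\le\operatorname{rank}\mathcal X'\le\rho_n(\mathcal X).$$

*Proof.* Suppose that $\operatorname{rank}\mathcal X'\le r$ with positive probability. We show $\rho_n\le27r$. Let $k=\lfloor n/2\rfloor\ge n/3$. If $3r>k^2$, then $\rho_n\le n^2<27r$, so assume $3r\le k^2$.

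We use the following observation, as in Flanders [12]. If a smooth family of linear maps $L$ has locally constant rank, then each derivative of $L$ maps $\ker L$ into $\operatorname{im}L$. To see this, differentiate $L\xi=0$ along a smooth section $\xi$ of the kernel.

Put $\beta(v,w)=\mathcal X(\cdot,v,w)\in\mathbb R^I$. For generic $v_i,w_l$, let
$$F_{a,b}=\operatorname{span}\{\beta(v_i,w_l):i\le a,\ l\le b\}.$$
With $V,W$ fixed, $\mathcal X'$ ranges over a linear space of dimension $n\dim F_{n,n}$. For suitable generic $V,W$, an open part of this space consists of tensors of rank at most $r$. Those form a set of dimension at most $3nr$, so $\dim F_{n,n}\le3r$. Choose $j$ with $k\le j<2k$ and
$$d:=\dim F_{j+1,j+1}-\dim F_{j,j}\le3r/k\le j.$$

For $b\in\{j,j+1\}$, let $E_b=\operatorname{span}(w_1,\dots,w_b)$ and
$$N_b=\{w\in E_b:\beta(v_{j+1},w)\in F_{j,b}\}.$$
This has codimension at most $d$ in $E_b$. Apply the observation to the maps $\beta(v,\cdot):E_b\to\mathbb R^I/F_{j,b}$ at $v=v_{j+1}$. It gives
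$$\beta(\mathbb R^J,N_b)\subseteq F_{j+1,j+1}.\tag{10}$$

The space $N_{j+1}$ is nonzero and is unchanged by permuting $w_1,\dots,w_{j+1}$. Generically, therefore, it is not contained in $E_j$. Fix all the vectors except $w=w_{j+1}$. On an open set of $w$, choose $g(w)\in E_j$ smoothly so that $w+g(w)\in N_{j+1}$. By (10), the map
$$L(w)=\beta(\cdot,w+g(w)):\mathbb R^J\to\mathbb R^I/F_{j,j}$$
has its image in $F_{j+1,j+1}/F_{j,j}$, so it has rank at most $d$.

Fix $w$ where this rank is locally constant. Let $\mathcal B=\ker L(w)$, and let $\mathcal C$ be the sum of $N_j$ and the image of $\mathrm{Id}+g'(w)$. Both have codimension at most $d$; for $\mathcal C$ this follows from $\mathcal C+E_j=\mathbb R^K$. The observation and (10) give $\beta(\mathcal B,\mathcal C)\subseteq F_{j+1,j+1}$.

Since $A$ has full column rank, the matrices $b_ic_i^T$ restricted to $\mathcal B\times\mathcal C$ span a space of dimension at most $3r$. Choosing a basis among them shows that $\operatorname{rank}_{2d}\mathcal X\le3r$. Hence $\rho_n\le3r+2dn\le21r$. ∎

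We turn to exact preservation. Let $\mathcal X=[\![A,B,C]\!]$ have $R$ terms, and assume for some $0<\delta\le1$ that
$$k_A+k_B+k_C\ge2R+\max\{2,\delta R\}.\tag{11}$$
Write $\mathcal X_S$ for the sum of the terms indexed by $S$, and put
$$\kappa(t)=\min(k_A,t)+\min(k_B,t)+\min(k_C,t).$$
Each Kruskal rank is at least $\max\{2,\delta R\}$, so $\kappa(t)=3t$ for $t\le\max\{2,\delta R\}$. Concavity gives $\kappa(t)\ge(2+\delta)t$ for $0\le t\le R$, and $\kappa(t)\ge2t+2$ for $2\le t\le R$.

**Claim 5.** *Assume (11) and $R\ge4/\delta^2$. Suppose that, on subspaces of total codimension at most $e$, the tensor $\mathcal X_S$ equals another sum of $|S|$ terms. Then all but $11e/\delta^2$ terms of $\mathcal X_S$ agree there with distinct terms of that sum.*

*Proof.* Restrict all terms to the subspaces, and negate those of the second sum. Split the nonzero terms into connected groups whose spans are independent. Make each zero term a group by itself. Every group sums to zero.

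Suppose a group has $m$ terms from $\mathcal X_S$ and $m'$ others. Let $d$ be the sum, over the modes, of the dimensions spanned by the restricted factors of those $m$ terms. Then $d\le3m$, and the splitting theorem gives $d\le m+m'+1$. The latter also holds for a zero term. For any collection of groups containing $t$ terms of $\mathcal X_S$,
$$\sum d\ge\kappa(t)-e.\tag{12}$$

Groups with $m=m'=1$ are agreeing pairs. Discard these and the groups with $m=0$. The remaining groups satisfy $\sum m'\le\sum m$.

Suppose the groups with $m>2/\delta$ contain $t_1$ terms of $\mathcal X_S$. There are at most $\delta t_1/2$ such groups, so (12) gives, for them,
$$\sum m'\ge(1+\delta/2)t_1-e.$$

Suppose the other groups contain $t_2$ terms of $\mathcal X_S$. Each has $m\le\delta R/2$, so they can be packed into at most $3/\delta$ batches with at most $\delta R$ such terms each. Applying (12) to each batch gives $\sum(3m-d)\le3e/\delta$. Each of these groups satisfies
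$$m'\ge\tfrac32m-\tfrac32(3m-d).$$
For $m\ge2$, this follows from $d\le m+m'+1$. For $m=1$, either $m'\ge2$, or $m'=0$ and $d\le2$. So these groups satisfy $\sum m'\ge\frac32t_2-\frac{9e}{2\delta}$.

Adding the two bounds gives
$$t_1+t_2\ge(1+\delta/2)(t_1+t_2)-\frac{11e}{2\delta},$$
and hence $t_1+t_2\le11e/\delta^2$. ∎

**Claim 6.** *Assume (11) and $n\ge2\cdot10^6\,\delta^{-3}\sqrt R$. With probability one, $\mathcal X'$ has rank $R$, and $[\![UA,VB,WC]\!]$ is its only decomposition with at most $R$ terms, up to order.*

*Proof.* Almost surely, each compression matrix is injective on the span of any $n$ or fewer columns of its factor. Kruskal's theorem then shows that the compressed decomposition of $\mathcal X_S$ is unique whenever $|S|\le n$. It therefore suffices to show that any $R$-term decomposition of $\mathcal X'$ shares all but $n$ terms with $[\![UA,VB,WC]\!]$.

We may assume $R>n$, so that $R\ge4/\delta^2$ and $\delta R>62\sqrt R$. Put
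$$T=5\cdot10^4\,\delta^{-2}\sqrt R,\qquad\tau=\lceil3T\rceil.$$

**Step 1: two events of probability one.**

*(E1)* For every nonempty $S$ with $|S|=t$, every $q\le\min(t,n/2)$, and all subspaces $L_1,L_2,L_3\subseteq\mathbb R^n$ of codimension $q$ each, every $t$-term decomposition of $\mathcal X_S'|_{L_1\times L_2\times L_3}$ lifts to $\mathcal X_S$ with loss $(504\,t^{3/2}/n+18q,\ 18\sqrt t)$.

Indeed, for fixed $L_i$ the restriction is a compression of side $n-q$. By Claim 2 with $k=\lceil6\sqrt t\rceil$, the statement fails on a set of codimension greater than $3q(n-q)$. The three subspaces have only $3q(n-q)$ parameters.

*(E2)* For every $\lambda\in\mathbb R^R$, put $G_\lambda=B\operatorname{diag}(\lambda)C^T$. If $\operatorname{rank}(VG_\lambda W^T)\le\tau$, then $\lambda$ has at most $3\tau/\delta$ nonzero entries.

Indeed, if $\lambda$ has $t>3\tau/\delta$ nonzero entries, Sylvester's inequality gives $\operatorname{rank}G_\lambda\ge\kappa(t)-2t>3\tau$. Since $n\ge3\tau$, the condition $\operatorname{rank}(VG_\lambda)\le2\tau$ has codimension greater than $\tau^2$ in $V$. For every other $V$, the condition $\operatorname{rank}(VG_\lambda W^T)\le\tau$ has codimension greater than $\tau^2$ in $W$. The vector $\lambda$ has only $R\le\tau^2$ parameters.

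**Step 2: pairing terms on subspaces.** Assume both events, and fix any $R$-term decomposition of $\mathcal X'$. We maintain subspaces $L_1,L_2,L_3$ of codimension $q$ each, and a partial pairing of its terms with those of $[\![UA,VB,WC]\!]$. Paired terms agree on $L_1\times L_2\times L_3$, and $t$ terms on each side are unpaired. Initially $q=0$ and $t=R$.

Suppose $t>T$ and $q\le62\sqrt R$, and let $S$ index the unpaired original terms. The unpaired terms of the other decomposition sum to $\mathcal X'_S$ on $L_1\times L_2\times L_3$. Lift them by (E1). The lifted sum equals $\mathcal X_S$ on subspaces of total codimension at most $18\sqrt t$ within $\mathcal A,\mathcal B,\mathcal C$. In the original spaces, these subspaces have total codimension
$$e\le504\,t\sqrt R/n+1134\sqrt R\le\delta^2t/22.$$
By Claim 5, all but $t/2$ of the terms pair off on them.

The spaces $\mathcal A,\mathcal B,\mathcal C$ contain $L_1U,L_2V,L_3W$. So the new pairs agree in the compressed space once each $L_i$ is reduced by $\lfloor18\sqrt t\rfloor$ dimensions. Since $t$ at least halves at each step, we always have
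$$q\le18\sqrt R\sum_{i\ge0}2^{-i/2}\le62\sqrt R.$$
The process ends with $t\le T$.

**Step 3: removing the subspaces.** Any $q+1$ columns of a compressed factor matrix are independent. So at most $3q$ paired terms vanish on $L_1\times L_2\times L_3$. Unpair these, leaving $t\le T+3q$. After rescaling, the partner of each remaining paired term is
$$(Ua_i+\alpha_i)\circ(Vb_i+\beta_i)\circ(Wc_i+\gamma_i),$$
where $\alpha_i,\beta_i,\gamma_i$ annihilate $L_1,L_2,L_3$, respectively.

Choose a row vector $\xi$ that annihilates none of the nonzero $\alpha_i$. Put $\lambda_i=\xi\alpha_i$ for paired indices and $\lambda_i=0$ otherwise. Contract the difference of the two decompositions with $\xi$, and restrict to $L_2\times L_3$. There, $VG_\lambda W^T$ is a sum of at most $2t$ rank-one matrices. Its full rank is therefore at most $2t+2q\le\tau$.

By (E2), at most $3\tau/\delta$ of the $\alpha_i$ are nonzero. The analogous events in the other modes give the same bound for the $\beta_i$ and $\gamma_i$. Thus the decompositions share all but
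$$t+9\tau/\delta\le30T/\delta\le n$$
terms, as required. ∎

Several ingredients above come from earlier work. Step 2 of Claim 2 adapts the pinning, or correlation rounding, argument of [13, 14], with ranks of differentials in place of entropies. Cohen and Moshkovitz [15] used tangent spaces to construct slice decompositions. Claim 1 is related to the shared rows that align replicas in [3], and to the tangent-space tests for identifiability in [16].

## 4. Evaluation on Examples

In this section $R=\operatorname{rank}\mathcal X$, and statements about $\mathcal X'$ hold with probability one.

**Sublinear compression.** Consider any sequence of tensors with $R\to\infty$. *Some side $n=o(R)$ retains rank $\Omega(R)$ if and only if $\operatorname{rank}_s\mathcal X=\Omega(R)$ for some $s\to\infty$.* Sufficiency is Claim 3(b). For necessity, take $s=\lfloor\sqrt{R/n}\rfloor$ in (1), so that $ns=o(R)$.

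**Sparse tensors.** Suppose every coordinate slice of $\mathcal X$ has matrix rank at most $\Delta$, as happens when it has at most $\Delta$ nonzero entries. Then
$$\operatorname{rank}_s\mathcal X\ge R-2\Delta s.$$
To see this, take subspaces of total codimension at most $s$ on which $\mathcal X$ has rank at most $\operatorname{rank}_s\mathcal X$. Delete at most $s$ coordinates so that each subspace projects isomorphically onto the remaining ones. Let $\mathcal X^\circ$ be $\mathcal X$ with the corresponding slices set to zero. Restriction to the subspaces preserves the rank of $\mathcal X^\circ$, so
$$R-\Delta s\le\operatorname{rank}\mathcal X^\circ\le\operatorname{rank}_s\mathcal X+\Delta s.$$

Apply Claim 3 with $s=\lfloor\varepsilon R/(4\Delta)\rfloor$ in (a) and $s=\lfloor R/(4\Delta)\rfloor$ in (b), using (1) when $s$ or the target rank is zero. This gives:

- side $O(\Delta\sqrt R/\varepsilon)$ retains rank at least $(1-\varepsilon)R$;
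- side $O(R^{3/4}+\sqrt{\Delta R})$ retains rank at least $R/33$.

For fixed $\Delta$ and $\varepsilon$, the first bound has optimal order, since $\operatorname{rank}\mathcal X'\le n^2$.

**Matrix multiplication.** The tensor of $m\times m$ matrix multiplication has side $m^2$ and $\Delta=m\le\sqrt R$. Its rank is unknown, but it is $O(m^{2.38})$ [17]. A random compression to side $O(m^{1.79})$ therefore retains a constant fraction of that rank.

**Limits of exact preservation.** Consider the $m^2\times m\times m$ tensor, $m\ge2$, whose slices form a basis of the $m\times m$ matrices. It has rank $R=m^2$ and a full-rank factor. For $n<R$, the slices of $\mathcal X\times_1U$ lie in a hyperplane equivalent to the traceless matrices, which are spanned by $R-1$ rank-one matrices. So the rank drops for every $n<R$.

Kruskal's condition without slack is not enough either. It holds when $k_A=k_B=R$ and $C$ has two rows with $k_C=2$, and then $\operatorname{rank}\mathcal X'\le2n$.

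## 5. Conclusion

A random compression of side $o(R)$ can retain a constant fraction of the rank exactly when the rank is not concentrated on boundedly many slices. With one full-rank factor, the compressed rank is given by (1) up to a constant. Under Kruskal's condition with proportional slack, the whole decomposition survives at side $O(\sqrt R)$.

These results concern exact decompositions. They do not address noise or the cost of computing a decomposition, and the constants have not been optimized. For arbitrary tensors, a gap remains between the side $r^{3/4}+r/\sqrt s$ in Claim 3(b) and the side $\sqrt r+r/s$ suggested by (1). Whether a bound of the form in Claim 4 holds without its full-rank assumption is left open.
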